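\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\pfstep}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip\noindent}

\title{A Short Proof of the Size and Coverage Guarantee\\ for OLCP-Hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OLCP-Hedge, introduced by Lai and Raskutti, combines online conformal predictors so that both set-size regret and excess miscoverage are sublinear. Its analysis is a five-step Lyapunov reduction to a separately proved, data-dependent regret theorem for AdaHedge. We give a one-page proof that starts from the update rules and invokes no regret theorem. The proof first bounds the range of all losses by the total penalty that the algorithm pays. After that, Jensen's inequality and Hoeffding's lemma suffice. The algorithm, parameters and assumptions are unchanged. The regret bound is halved, and the miscoverage bound is slightly improved.
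\end{abstract}

\section{Introduction}

Online conformal methods produce prediction sets for data that need not be exchangeable \cite{gibbs}, and localization lets the sets respond to the covariates \cite{guan}. Such methods have tuning parameters, so it is natural to run $K$ of them and draw one in round $t$ from a learned distribution $p_t$. Write $\omega_t$ for the vector of set sizes, $e_t$ for the vector of miscoverage indicators, and $\alpha$ for the target level. The aim is to keep both
\begin{equation}\label{eq:goal}
\Reg_m(u):=\sum_{t=1}^m\langle\omega_t,p_t-u\rangle
\qquad\text{and}\qquad
\Exc_m:=\sum_{t=1}^m\bigl(\langle e_t,p_t\rangle-\alpha\bigr)_+
\end{equation}
small, where $u$ is any fixed mixture that meets the target in every round.

The main theorem of Lai and Raskutti \cite[Theorem~3.2]{lai} states that their algorithm, OLCP-Hedge, achieves $\Reg_T=O(\sqrt T)$ and $\Exc_T=O(\sqrt T\ln T)$ with explicit constants. The difficulty is a feedback loop. Undercoverage raises a penalty multiplier, the multiplier enlarges the losses given to the learner, and larger losses weaken the learner's guarantee.

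Following Sinha and Vaze \cite{sv24}, the existing proof handles this loop with a regret theorem that tracks the norm of each loss vector. That much information is not needed. A single range, chosen after the run, is enough, and with a single range the weights can be analyzed directly in a few lines.

This paper makes two contributions.
\begin{itemize}
\item We prove the theorem at full strength and with smaller constants. The one-page argument includes the whole analysis of the AdaHedge weights.
\item We observe that the proof tolerates a comparator with excess miscoverage of order $\sqrt T$, and that the miscoverage bound is tight for this algorithm up to a factor of two.
\end{itemize}

\section{Problem setup and related work}

In round $t=1,\dots,T$, each of $K$ experts sees a covariate $X_t$ and proposes a set $C_{t,i}(X_t)$ of size $\omega_{t,i}$. The learner chooses $p_t$ in the probability simplex $\Delta_K$ and reports the set of an expert $I_t\sim p_t$. It then sees $Y_t$ and the indicators $e_{t,i}=\mathbf 1\{Y_t\notin C_{t,i}(X_t)\}$. Averaging over the draw gives
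\[
\mathbb E_{I_t\sim p_t}[\omega_{t,I_t}]=\langle\omega_t,p_t\rangle,
\qquad
\mathbb E_{I_t\sim p_t}[e_{t,I_t}]=\langle e_t,p_t\rangle,
\]
so the sums in \eqref{eq:goal} are exactly those bounded in \cite{lai}. There the experts are online localized conformal predictors (OLCP) with different bandwidths. Here they are arbitrary, and all statements hold for each realized sequence. We take $K\ge2$, since both sums vanish for a single feasible expert.

\paragraph{Constrained online convex optimization (COCO).}
The exponential multiplier is due to Sinha and Vaze \cite{sv24}. So are the inequality that compares its growth with the penalty paid, which is \eqref{eq:growth} below, and the idea that the penalty absorbs the extra regret caused by the multiplier. Lai and Raskutti \cite{lai} carry this argument over to the simplex. We retain both the inequality and the idea.

\paragraph{Adaptive exponential weights (AdaHedge).}
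De Rooij, van Erven, Gr\"unwald and Koolen \cite{rooij} introduced the version of AdaHedge used here. They bound its regret by twice the cumulative mixability gap and control that gap by telescoping its square. We use both devices. Orabona \cite[Section~7.6]{orabona} gives the follow-the-regularized-leader (FTRL) analysis on which \cite{lai} relies. To handle the changing learning rate we instead use an invariant, namely that the suitably scaled weights average at most one. We take it from Chernov and Zhdanov \cite{cz}, who build on Kalnishkan and Vyugin \cite{kv}.

\paragraph{Other related work.}
Sinha and Vaze \cite{sv25} trade regret for violation in a constrained expert problem, using a different Hedge variant and a small-loss regret bound. Yeh, Zhang, Yue and Wierman \cite{yeh} apply an anytime COCO method based on AdaGrad to conformal risk control. Both papers also consider comparators with a violation budget. Their guarantees concern other algorithms.

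\section{Methods}

\subsection{OLCP-Hedge}

We restate the procedure of \cite{lai} with the parameter values of their theorem. Put $g_t(p):=\langle e_t,p\rangle-\alpha$.

\paragraph{Assumptions.}
\begin{itemize}
\item \textbf{Assumption A (boundedness).} For some $G>0$, every round satisfies $\|\omega_t\|_\infty\le G$ and $\|e_t\|_\infty\le G$.
\item \textbf{Assumption B (feasibility).} Some $u^\star\in\Delta_K$ is \emph{feasible}, meaning that $g_t(u^\star)\le0$ in every round.
\end{itemize}

\paragraph{Surrogate loss.}
The constants, the queue and the multiplier are
\[
\kappa:=\frac1{G\sqrt{8(4+\ln K)}},\qquad
\lambda:=\frac1{2\sqrt T},\qquad
\Q(t):=\kappa\,\Exc_t,\qquad
\mu_t:=\lambda e^{\lambda\Q(t)} .
\]
In the notation of \cite{lai}, $V=1$, $\kappa=(\sqrt2\,C_{\mathrm{AH}}G)^{-1}$ and $\mu_t=\Phi'(\Q(t))$. The surrogate loss is $p\mapsto\kappa\langle\omega_t,p\rangle+\kappa\mu_t(g_t(p))_+$. Its subgradients at $p_t$ are the vectors\footnote{The weights $p_t$ have full support. Taking subgradients relative to $\Delta_K$ would therefore only add a constant vector, which has no effect on AdaHedge.}
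\begin{equation}\label{eq:xi}
\xi_t=\kappa(\omega_t+s_t\mu_te_t),
\qquad\text{where } s_t\in[0,1]\text{ and } s_t\,g_t(p_t)=(g_t(p_t))_+ .
\end{equation}
Algorithm~\ref{alg:main} passes any one of them to AdaHedge, whose update is recalled in Appendix~\ref{app:ada}.

\begin{algorithm}[ht]
\caption{OLCP-Hedge \cite{lai}}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\Q(0)=0$ and start AdaHedge
\For{$t=1,\dots,T$}
\State Take $p_t$ from AdaHedge, draw $I_t\sim p_t$, and report $C_{t,I_t}(X_t)$
\State Record $\omega_t$ and $e_t$, and set $\Q(t)=\Q(t-1)+\kappa(g_t(p_t))_+$
\State Give AdaHedge a loss vector $\xi_t$ of the form \eqref{eq:xi}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A direct analysis}

\paragraph{Guarantee.}
The analysis is organized around the total penalty $P=\sum_{t\le m}\kappa\mu_t(g_t(p_t))_+$. The range of the losses is at most an affine function of $P$, and this leads to the linear inequality
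\[
\kappa\Reg_m(u^\star)+P\le\sqrt m+P/4 .
\]
Both parts of the following theorem are read off from it. The full proof is in Appendix~\ref{app:proof}.

\begin{theorem}[Size and coverage guarantee]\label{thm:main}
Under Assumptions A and B, Algorithm~\ref{alg:main} satisfies, for every feasible $u^\star$ and every $1\le m\le T$,
\[
\Reg_m(u^\star)\le 2G\sqrt{2(4+\ln K)\,m},
\qquad
\Exc_m\le 4G\sqrt{2(4+\ln K)\,T}\;\ln(1+2m).
\]
\end{theorem}

Taking $m=T$ gives \cite[Theorem~3.2]{lai}, which has $4G$ in place of $2G$ in the first bound and $\ln(2+(2+\frac{\sqrt2}2)T)$ in place of $\ln(1+2T)$ in the second. The prefix version in their appendix follows as well.

\paragraph{Remark on what is removed.}
The proofs in \cite{sv24,lai} first apply a regret bound in terms of $\sqrt{\sum_t\|\xi_t\|^2}$. They then split this expression into a cost part and a queue part, and only afterwards replace each multiplier by the last one. We make that replacement at the start, so neither the splitting nor the data-dependent theorem is needed. We thereby also avoid the tools behind that theorem. In \cite{orabona} these are the FTRL regret lemma for time-varying regularizers and the strong convexity of entropy. The corresponding bound in \cite{rooij} uses a refined Bernstein inequality, a quadratic inequality for the gap, and a separate reduction to normalized losses. Here one induction and Hoeffding's lemma do the work.

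\paragraph{Remark on feasibility and tightness.}
The same bounds hold when Assumption~B is weakened to $\sum_{t\le T}(g_t(u^\star))_+\le G\sqrt{(4+\ln K)T/8}$. For general expert pools and large $T$, the bound on $\Exc_T$ cannot be improved by more than a factor of two without changing the algorithm. Appendix~\ref{app:more} proves both statements. Neither is used for Theorem~\ref{thm:main}.

\section{Conclusion and future work}

The guarantee for OLCP-Hedge follows directly from its update rules once the range of the losses is expressed through the penalty paid. The algorithm still needs the horizon, full-information feedback and a nearly feasible comparator. It would be useful to have equally short analyses for anytime multipliers and for bandit feedback.

\appendix

\section{AdaHedge subroutine}\label{app:ada}

This appendix only fixes notation. Let $r_{t,i}:=\langle\xi_t,p_t\rangle-\xi_{t,i}$. AdaHedge keeps a cumulative gap $D_t:=\delta_1+\dots+\delta_t$, with $D_0=0$, and runs at temperature $\tau_t:=D_{t-1}/\ln K$ (written $\lambda_t$ in \cite{lai}). When $\tau_t>0$,
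\begin{equation}\label{eq:ada}
p_{t,i}\propto\exp\Bigl(-\frac1{\tau_t}\sum_{j<t}\xi_{j,i}\Bigr),
\qquad
\delta_t:=\tau_t\ln\sum_{i=1}^Kp_{t,i}\,e^{r_{t,i}/\tau_t}.
\end{equation}
When $\tau_t=0$, the distribution $p_t$ is uniform and $\delta_t:=\max_ir_{t,i}$. This is the first-round rule of \cite{lai}. As in \cite{rooij}, it stays in force while the temperature is zero, that is, while all earlier loss vectors are constant across experts.

Since $r_t$ has mean zero under $p_t$, in both cases $0\le\delta_t\le\max_ir_{t,i}$, the lower bound for $\tau_t>0$ being Jensen's inequality. In particular $D_t$ and $\tau_t$ are nondecreasing.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use Hoeffding's lemma \cite{hoeffding}: if $X$ has mean zero and lies in an interval of length $B$, then $\ln\mathbb E e^{\eta X}\le\eta^2B^2/8$ for all real $\eta$. (The left side and its derivative vanish at $\eta=0$. Its second derivative is the variance of a distribution on that interval, hence at most $B^2/4$.)

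\begin{proof}
Fix $m\le T$ and put $P:=\sum_{t=1}^m\kappa\mu_t(g_t(p_t))_+\ge0$.

\pfstep{Step 1: The penalty bounds the gap.}
Summing $e^{\lambda\Q(t)}-e^{\lambda\Q(t-1)}\le\mu_t\bigl(\Q(t)-\Q(t-1)\bigr)$ over $t\le m$ gives
\begin{equation}\label{eq:growth}
e^{\lambda\Q(m)}\le1+P .
\end{equation}
Hence $\mu_t\le\lambda(1+P)$ for all $t\le m$. By \eqref{eq:xi}, Assumption~A and $e_{t,i}\ge0$, the coordinates of $\xi_t$, and so those of $r_t$, lie in an interval of length $B:=\kappa G(2+\lambda+\lambda P)$. Thus $\delta_t\le B$. Also $\tau_t\delta_t\le B^2/8$, by Hoeffding's lemma if $\tau_t>0$ and trivially otherwise. Therefore
\[
D_t^2-D_{t-1}^2=2\tau_t\delta_t\ln K+\delta_t^2\le\tfrac14(4+\ln K)B^2 .
\]
Sum over $t\le m$, substitute the value of $\kappa$, and use $\lambda\le\lambda\sqrt m\le\frac12$:
\begin{equation}\label{eq:gap}
2D_m\le(2+\lambda+\lambda P)\sqrt{m/8}\le\sqrt m+P/4 .
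\end{equation}

\pfstep{Step 2: The weights average at most one.}
Let $Z_{t,i}:=\sum_{j\le t}(r_{j,i}-\delta_j)$. We show by induction on $t\ge1$ that
\begin{equation}\label{eq:inv}
\frac1K\sum_{i=1}^Ke^{Z_{t,i}/\tau}\le1
\qquad\text{for every positive }\tau\ge\tau_t .
\end{equation}
If $\tau_t=0$, which includes $t=1$, then $\delta_j=\max_ir_{j,i}$ for all $j\le t$. So every $Z_{t,i}\le0$ and \eqref{eq:inv} holds. If $\tau_t>0$, then \eqref{eq:ada} says that $p_{t,i}\propto e^{Z_{t-1,i}/\tau_t}$ and $\sum_ip_{t,i}e^{(r_{t,i}-\delta_t)/\tau_t}=1$. Hence
\[
\frac1K\sum_ie^{Z_{t,i}/\tau_t}=\frac1K\sum_ie^{Z_{t-1,i}/\tau_t}\le1,
\]
by the induction hypothesis and $\tau_t\ge\tau_{t-1}$. Jensen's inequality for the concave function $x\mapsto x^{\tau_t/\tau}$ extends this to all $\tau\ge\tau_t$, which proves \eqref{eq:inv}.

Now take $t=m$, keep a single term of \eqref{eq:inv}, and let $\tau\downarrow\tau_m$. This gives $Z_{m,i}\le\tau_m\ln K\le D_m$, that is,
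\begin{equation}\label{eq:each}
\sum_{t=1}^mr_{t,i}\le2D_m\qquad\text{for every }i .
\end{equation}

\pfstep{Step 3: Average over the comparator.}
By \eqref{eq:xi},
\begin{equation}\label{eq:round}
\langle r_t,u^\star\rangle
=\langle\xi_t,p_t-u^\star\rangle
=\kappa\langle\omega_t,p_t-u^\star\rangle+\kappa\mu_t(g_t(p_t))_+-\kappa\mu_ts_t\,g_t(u^\star).
\end{equation}
Sum over $t\le m$ and use $g_t(u^\star)\le0$. By \eqref{eq:each} and \eqref{eq:gap},
\begin{equation}\label{eq:master}
\kappa\Reg_m(u^\star)+P\le\sqrt m+P/4 .
\end{equation}
Since $P\ge0$, we get $\Reg_m(u^\star)\le\sqrt m/\kappa$, which is the first bound. Since $\kappa\Reg_m(u^\star)\ge-2\kappa Gm\ge-m/2$, we also get $\frac34P\le\sqrt m+m/2$, so $P\le2m$. Then \eqref{eq:growth} gives
\[
\Exc_m=\frac{\Q(m)}{\kappa}\le\frac{\ln(1+2m)}{\kappa\lambda},
\]
which is the second bound.
\end{proof}

\section{More discussion on feasibility and tightness}\label{app:more}

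\paragraph{Nearly feasible comparators.}
Suppose only that $u^\star\in\Delta_K$ satisfies
\[
\sum_{t=1}^T(g_t(u^\star))_+\le G\sqrt{(4+\ln K)T/8}=\frac1{16\kappa\lambda}.
\]
Steps 1 and 2 do not involve $u^\star$. Since $\mu_t\le\lambda(1+P)$, the terms subtracted in \eqref{eq:round} sum to at most $(1+P)/16$. The first inequality in \eqref{eq:gap} then gives
\[
\kappa\Reg_m(u^\star)+P
\le\Bigl(\frac5{2\sqrt8}+\frac1{16}\Bigr)\sqrt m+\Bigl(\frac1{2\sqrt8}+\frac1{16}\Bigr)P .
\]
The two coefficients are less than $0.95$ and $0.24$. So \eqref{eq:master} still holds, and with it both bounds of Theorem~\ref{thm:main}.

\paragraph{The logarithm is attained.}
Take $G=1$ and $0<\alpha\le\frac14$. Let expert $K$ always cover with size $1$, and let all other experts always miss with size $0$. Expert $K$ is feasible, $\xi_{t,K}=\kappa$, and $\xi_{t,i}=\kappa s_t\mu_t$ for $i<K$.

If $\mu_T\le1$, then expert $K$ has the largest loss in every round. So $p_{t,K}\le\frac12$ and $g_t(p_t)\ge\frac14$ for all $t$. If instead $\mu_T>1$, then $\kappa\lambda\Exc_T>\ln(2\sqrt T)$. In either case
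\[
\Exc_T\ge\min\Bigl\{\frac T4,\;2\sqrt{2(4+\ln K)\,T}\,\ln(4T)\Bigr\}.
\]
For fixed $K$ and large $T$, this is at least half of the upper bound in Theorem~\ref{thm:main}.

\end{document}
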